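# A Short Proof that Distributed Control Takes VTOL UAVs through a Straight Virtual Tube

Claude

*Autonomous unpublished manuscript*

**Abstract—**Quan, Fu, Li, Wei, Gao and Cai proved that a saturated potential-field controller takes a team of vertical takeoff and landing (VTOL) unmanned aerial vehicles (UAVs) safely through a straight virtual tube. The theorem assumes a safe initial state, barrier parameters that are small enough for that state, and removal of each UAV when it arrives near the finishing line. Their proof uses the invariant set theorem, an analysis of equilibria and an induction on the number of UAVs. This paper derives the same theorem from one differential inequality. Once a kinetic term is added to the potential, the resulting energy decreases at least at a fixed positive rate for as long as the tube is occupied. The proof also gives explicit conditions on the barrier parameters and an explicit bound on the arrival times.

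**Index Terms—**Virtual tube, UAV swarm, barrier function, energy dissipation, arrival time.

## I. Introduction

An airway shared by many UAVs can be modeled as a *virtual tube*: a band that every vehicle must traverse while keeping clear of the edges and of the other vehicles. Potential fields suit this task because they need only local measurements. Their weakness is that attraction and repulsion may balance and trap the vehicles. Quan *et al.* [1, Theorem 1] proved that this does not happen with their controller in a straight tube.

Later work treats curved tubes [2] and connected quadrangle tubes [3] for single integrators, again through the invariant set theorem. Modified controllers handle localization drift [4] and speed constraints [5]. A recent application to cooperative transport [6] refers to earlier work for its passing proof.

Two features of the problem stand in the way of a direct argument.

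- An individual UAV need not advance, since its neighbors can push it backward. Saturation also scales the commands of different UAVs by different factors, so the repulsions do not cancel in the motion of the centroid.
- The controller acts on a filtered position, whereas arrival is defined by the true position. The two differ whenever the UAV is moving.

In [1], both are handled by passing to the largest invariant set. There the vehicles are at rest, and the foremost one can be examined. It is then removed and the argument is repeated.

The proof below works at each instant instead. If some UAV is moving fast, energy is being dissipated. If all are slow, their filtered positions are close to their true positions, so all are attracted forward. The repulsions cancel in the sum of the commands *before* saturation. Hence some command is large, and energy is again being dissipated. This argument has three advantages.

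- *No limit sets.* It needs no invariance principle, compact sublevel sets or equilibrium equations.
- *No ordering of the UAVs.* It needs no foremost vehicle, induction or monotonicity of the barriers.
- *One estimate.* Safety and the bound on the arrival times come from the same inequality.

The ingredients are familiar. Cancellation of reciprocal forces is basic to the swarm analysis of Gazi and Passino [7]. Potential plus kinetic energy is standard in flocking [8], [9], where it is also used to exclude collisions. The model, the controller, the potential and the comparison of barrier heights with the initial energy come from [1]. The contribution here is the uniform dissipation rate in Lemma 1, which replaces the convergence analysis.

Section II states the problem and Section III recalls two auxiliary functions. Section IV gives the controller and the proof, and Section V concludes. The Appendix matches the statement to the wording of [1].

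## II. Problem Formulation

### A. UAV Control Model

Each of $M$ UAVs has a position $\mathbf p_i\in\mathbb R^2$, a velocity $\mathbf v_i$ and a velocity command $\mathbf v_{\mathrm c,i}$, related by

$$
\dot{\mathbf p}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{\mathrm c,i}),\qquad l_i>0. \tag{1}
$$

Its *filtered position* $\boldsymbol\xi_i=\mathbf p_i+\mathbf v_i/l_i$ satisfies $\dot{\boldsymbol\xi}_i=\mathbf v_{\mathrm c,i}$.

The command is limited to a speed $v_{\mathrm m,i}>0$. For a vector or scalar $\mathbf f$, put $\operatorname{sat}(\mathbf f,a)=a\mathbf f/\max\{a,\|\mathbf f\|\}$. Then

$$
\|\operatorname{sat}(\mathbf f,a)\|=\min\{\|\mathbf f\|,a\},\qquad
\mathbf f^{\mathrm T}\operatorname{sat}(\mathbf f,a)\ge\|\operatorname{sat}(\mathbf f,a)\|^2. \tag{2}
$$

Each UAV has a safety radius $r_{\mathrm s}>0$, an avoidance radius $r_{\mathrm a}>r_{\mathrm s}$ and a detection radius $r_{\mathrm d}$.

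### B. Virtual Tube Passing Problem

The tube has half-width $r_{\mathrm t}>r_{\mathrm a}$, and its centerline runs from $\mathbf p_{\mathrm t,1}$ to $\mathbf p_{\mathrm t,2}$. Let $\mathbf e$ be the unit vector in that direction and $\mathbf n$ a unit normal. The finishing line passes through $\mathbf p_{\mathrm t,2}$ along $\mathbf n$. Write $R=r_{\mathrm t}-r_{\mathrm s}$ and

$$
x_i=\mathbf e^{\mathrm T}(\mathbf p_{\mathrm t,2}-\boldsymbol\xi_i),\qquad
y_i=\mathbf n^{\mathrm T}(\boldsymbol\xi_i-\mathbf p_{\mathrm t,2}),\qquad
\rho_{ij}=\|\boldsymbol\xi_i-\boldsymbol\xi_j\|.
$$

The true distance still to be flown is

$$
d_i=\mathbf e^{\mathrm T}(\mathbf p_{\mathrm t,2}-\mathbf p_i)=x_i+\mathbf e^{\mathrm T}\mathbf v_i/l_i. \tag{3}
$$

For a given tolerance $\epsilon_0>0$, the *arrival time* $T_i\in[0,\infty]$ is the first time at which

$$
d_i\le\delta,\qquad \delta=\epsilon_0/\|\mathbf p_{\mathrm t,2}-\mathbf p_{\mathrm t,1}\|. \tag{4}
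$$

The assumptions are those of [1].

**Assumption 1.** $r_{\mathrm d}>r_{\mathrm s}+r_{\mathrm a}+2\max_i v_{\mathrm m,i}/l_i$.

**Assumption 2.** Every UAV starts within the tube or its backward extension: $|y_i(0)|<R$, $x_i(0)>0$ and $d_i(0)>0$.

**Assumption 3.** $\rho_{ij}(0)>2r_{\mathrm s}$ for $i\ne j$, and $\|\mathbf v_i(0)\|\le v_{\mathrm m,i}$.

**Assumption 4.** A UAV that has arrived is removed and has no further influence on the others. The UAVs present at time $t$ thus form the set $I(t)=\{i:T_i\ge t\}$.

The *basic virtual tube passing problem* is to make every UAV arrive while maintaining $|y_i|<R$ and $\rho_{ij}>2r_{\mathrm s}$ among those present.

**Remark 1.** Assumption 1 and the bound on the initial speeds serve in [1] to ensure that each UAV can detect the neighbors appearing in its command. The proof below does not otherwise need them.

## III. Preliminaries

The barriers of [1] are built from two functions. The first is a cutoff $\sigma(z,a,b)$, which [1] takes from [10]. It equals $1$ for $z\le a$ and $0$ for $z\ge b$. In between it equals $1-3\tau^2+2\tau^3$, where $\tau=(z-a)/(b-a)$. In particular, $0\le\sigma\le1$.

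The second rounds the corner of $\min\{z,1\}$. For $0<\epsilon_{\mathrm s}<1$,

$$
s(z)=\begin{cases}
z,&0\le z\le z_1,\\
1-\epsilon_{\mathrm s}+\sqrt{\epsilon_{\mathrm s}^2-(z-z_2)^2},&z_1\le z\le z_2,\\
1,&z\ge z_2,
\end{cases}
$$

where $z_2=1+(\sqrt2-1)\epsilon_{\mathrm s}$ and $z_1=z_2-\epsilon_{\mathrm s}/\sqrt2$. The middle piece is a concave arc, tangent to both straight pieces and lying above height $1-\epsilon_{\mathrm s}$. Therefore

$$
\min\{z,1\}-\epsilon_{\mathrm s}\le s(z)\le\min\{z,1\}. \tag{5}
$$

Both $\sigma$ and $s$ have Lipschitz first derivatives.

## IV. Basic Virtual Tube Passing Problem

### A. Lyapunov-Like Functions

For positive constants $k_1,k_2,k_3,\epsilon_{\mathrm m},\epsilon_{\mathrm t}$, the three functions of [1] are

$$
\begin{aligned}
V_{\mathrm l,i}&=\int_0^{x_i}\operatorname{sat}(k_1z,v_{\mathrm m,i})\,\mathrm dz,\\
V_{\mathrm m,ij}&=\frac{k_2\,\sigma(\rho_{ij},2r_{\mathrm s},r_{\mathrm a}+r_{\mathrm s})}{(1+\epsilon_{\mathrm m})\rho_{ij}-2r_{\mathrm s}\,s\big(\rho_{ij}/(2r_{\mathrm s})\big)},\\
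V_{\mathrm t,i}&=\frac{k_3\,\sigma(r_{\mathrm t}-|y_i|,r_{\mathrm s},r_{\mathrm a})}{R-|y_i|\,s\big(R/(|y_i|+\epsilon_{\mathrm t})\big)}.
\end{aligned}
$$

Since $s(z)\le z$, both denominators are positive when $\rho_{ij}>0$. Also, $V_{\mathrm t,i}$ vanishes near $y_i=0$. Thus, wherever the filtered positions are distinct, all three functions are nonnegative and have locally Lipschitz gradients.

### B. Controller

The command of [1] is $\mathbf v_{\mathrm c,i}=\operatorname{sat}(\mathbf f_i,v_{\mathrm m,i})$, where

$$
\mathbf f_i=\operatorname{sat}(k_1x_i,v_{\mathrm m,i})\,\mathbf e+\sum_{j\in I\setminus\{i\}}b_{ij}(\boldsymbol\xi_i-\boldsymbol\xi_j)-c_iy_i\mathbf n \tag{6}
$$

and

$$
b_{ij}=-\frac1{\rho_{ij}}\frac{\partial V_{\mathrm m,ij}}{\partial\rho_{ij}},\qquad
c_i=\frac1{|y_i|}\frac{\partial V_{\mathrm t,i}}{\partial|y_i|}.
$$

Here $c_i=0$ near $y_i=0$, and only neighbors with $\rho_{ij}<r_{\mathrm a}+r_{\mathrm s}$ contribute to the sum. After UAV $i$ is removed, $b_{ij}$ and $c_i$ are set to zero.

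By construction, $\mathbf f_i=-\nabla_{\boldsymbol\xi_i}V$ for $i\in I$, where

$$
V=\sum_{i\in I}(V_{\mathrm l,i}+V_{\mathrm t,i})+\sum_{i,j\in I,\ i<j}V_{\mathrm m,ij}.
$$

### C. Stability Analysis

Define an energy and a threshold speed by

$$
E=2V+\sum_{i\in I}\frac{\|\mathbf v_i\|^2}{l_i},\qquad
\mu=\min_{1\le i\le M}\min\left\{v_{\mathrm m,i},\ \frac{\delta}{1/k_1+1/l_i}\right\}.
$$

**Lemma 1.** Along a solution of (1) with the command (6), $\dot E\le-\mu^2$ on every open time interval on which $I$ is constant and nonempty.

*Proof.* By (1), (2) and $2\mathbf v_i^{\mathrm T}\mathbf v_{\mathrm c,i}\le\|\mathbf v_i\|^2+\|\mathbf v_{\mathrm c,i}\|^2$,

$$
\dot E=2\sum_{i\in I}\left(-\mathbf f_i^{\mathrm T}\mathbf v_{\mathrm c,i}+\mathbf v_i^{\mathrm T}\mathbf v_{\mathrm c,i}-\|\mathbf v_i\|^2\right)
\le-\sum_{i\in I}\left(\|\mathbf v_{\mathrm c,i}\|^2+\|\mathbf v_i\|^2\right).
$$

This proves the claim if $\|\mathbf v_i\|\ge\mu$ for some $i\in I$.

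Otherwise, (3) and $d_i>\delta$ give $x_i>\delta-\mu/l_i\ge\mu/k_1$ for every $i\in I$. Sum the $\mathbf e$-components of (6). The pair terms cancel because $b_{ij}=b_{ji}$, and $\mathbf e^{\mathrm T}\mathbf n=0$, so

$$
\sum_{i\in I}\mathbf e^{\mathrm T}\mathbf f_i=\sum_{i\in I}\operatorname{sat}(k_1x_i,v_{\mathrm m,i})\ge|I|\,\mu .
$$

Hence $\|\mathbf f_i\|\ge\mu$ for some $i\in I$, and then $\|\mathbf v_{\mathrm c,i}\|\ge\mu$ by (2). $\square$

The theorem is stated in terms of the constant

$$
E_0=\left[\sum_{i=1}^M\left(2V_{\mathrm l,i}+\frac{\|\mathbf v_i\|^2}{l_i}+\frac{2k_3}{R-|y_i|}\right)+\sum_{i<j}\frac{2k_2}{\rho_{ij}-2r_{\mathrm s}}\right]_{t=0}.
$$

It is finite by Assumptions 2 and 3, and it does not depend on $\epsilon_{\mathrm m},\epsilon_{\mathrm s},\epsilon_{\mathrm t}$.

**Theorem 1.** Let Assumptions 1–4 hold, let $\epsilon_0>0$, and use the command (6). Take $\epsilon_{\mathrm m},\epsilon_{\mathrm t}>0$ and $\epsilon_{\mathrm s}\in(0,1)$ small enough that

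$$
\frac{k_2}{r_{\mathrm s}(\epsilon_{\mathrm m}+\epsilon_{\mathrm s})}>E_0,\qquad
\frac{2k_3}{\epsilon_{\mathrm t}+R\epsilon_{\mathrm s}}>E_0. \tag{7}
$$

Then the solution exists for all $t\ge0$ and has the following properties.

(i) For all $t\ge0$, $|y_i(t)|<R$ for every $i$, and $\rho_{ij}(t)>2r_{\mathrm s}$ for all distinct $i,j\in I(t)$.

(ii) Every UAV arrives by time $E_0/\mu^2$. Moreover, there is a finite $t_1$ such that every UAV satisfies (4) for all $t\ge t_1$.

*Proof.* Since $\sigma\le1$ and $s\le1$, we have $E(0)\le E_0$. A removal only deletes nonnegative terms from $E$, and there are at most $M$ removals. So, as long as the solution exists and $I(t)\ne\varnothing$, Lemma 1 gives

$$
0\le E(t)\le E_0-\mu^2t. \tag{8}
$$

*Safety.* For $i,j\in I(t)$, the lower bound in (5) shows that

$$
\rho_{ij}=2r_{\mathrm s}\ \Longrightarrow\ E\ge2V_{\mathrm m,ij}\ge\frac{k_2}{r_{\mathrm s}(\epsilon_{\mathrm m}+\epsilon_{\mathrm s})},
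$$

$$
|y_i|=R\ \Longrightarrow\ E\ge2V_{\mathrm t,i}\ge\frac{2k_3}{\epsilon_{\mathrm t}+R\epsilon_{\mathrm s}}.
$$

Both are excluded by (7) and (8). By continuity, $\rho_{ij}>2r_{\mathrm s}$ and $|y_i|<R$ persist among the UAVs present. The state therefore stays away from the singularities $\rho_{ij}=0$. Bounded commands rule out escape in finite time, so the solution exists for all $t\ge0$.

*Arrival.* By (8), $I(t)$ is empty for $t>E_0/\mu^2$.

*After removal.* For $t>T_i$, equations (3) and (6) give

$$
\dot y_i=0,\qquad \dot x_i=-\operatorname{sat}(k_1x_i,v_{\mathrm m,i}),\qquad \dot d_i=l_i(x_i-d_i).
$$

Thus $|y_i|<R$ continues to hold. Also $x_i\to0$ and hence $d_i\to0$, so (4) holds for all large $t$. $\square$

## V. Conclusions

The passing theorem of [1] for a straight tube follows from the single estimate (8). Its upper bound keeps the energy below the barrier heights, which gives safety. Its lower bound limits how long the tube can stay occupied, which gives arrival. The model and the controller are unchanged, and the smallness conditions and the arrival bound are explicit in the initial state.

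## VI. Appendix

This appendix compares statements and is not used in the proof.

### A. Notation of [1]

The projections in [1] are $\mathbf A_{\mathrm t,23}=\mathbf e\mathbf e^{\mathrm T}$ and $\mathbf A_{\mathrm t,12}=\mathbf n\mathbf n^{\mathrm T}$. Its filtered errors are

$$
\tilde{\boldsymbol\xi}_{\mathrm l,i}=-x_i\mathbf e,\qquad
\tilde{\boldsymbol\xi}_{\mathrm t,i}=y_i\mathbf n,\qquad
\tilde{\boldsymbol\xi}_{\mathrm m,ij}=\boldsymbol\xi_i-\boldsymbol\xi_j.
$$

These substitutions turn its arrival condition into (4), its line integral into $V_{\mathrm l,i}$ and its controller into (6).

### B. Wording of the Theorem in [1]

1. *Small parameters.* The printed theorem lists $\epsilon_{\mathrm m},r_{\mathrm s},\epsilon_{\mathrm t}$, while [1, Lemma 2], on which it rests, lists $\epsilon_{\mathrm m},\epsilon_{\mathrm s},\epsilon_{\mathrm t}$. Theorem 1 follows the lemma. It holds for every $r_{\mathrm s}$ compatible with the assumptions, small or not.

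2. *Starting within the tube.* This is read as $|y_i(0)|<R$. That is the meaning of keeping within the tube in the problem statement of [1], and the conclusion requires it at $t=0$.

3. *Removed UAVs.* Separation concerns the UAVs still present. It cannot extend to removed ones, since two removed UAVs on the centerline both converge to $\mathbf p_{\mathrm t,2}$.

4. *Dependence on the initial state.* As in the proof in [1], $t_1$ and the small parameters depend on the initial state. For $t_1$ this is forced by the speed limit. For the parameters, fix any values and place three UAVs at rest on the centerline, far from the finishing line, with both gaps equal to $2r_{\mathrm s}$. Let the middle UAV have a higher speed limit than the front one. Its two repulsions cancel, so it is commanded forward at full speed and the front gap has a negative derivative. By continuous dependence on initial data, slightly larger gaps satisfy Assumption 3 and still lead to a conflict.

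## References

[1] Q. Quan, R. Fu, M. Li, D. Wei, Y. Gao and K.-Y. Cai, "Practical distributed control for VTOL UAVs to pass a virtual tube," arXiv:2101.07578, 2021.

[2] Q. Quan, Y. Gao and C. Bai, "Distributed control for a robotic swarm to pass through a curve virtual tube," arXiv:2112.01006.

[3] Y. Gao, C. Bai and Q. Quan, "Distributed control for a multi-agent system to pass through a connected quadrangle virtual tube," arXiv:2207.06666.

[4] Y. Gao, C. Bai and Q. Quan, "Robust distributed control within a curve virtual tube for a robotic swarm under self-localization drift and precise relative navigation," arXiv:2205.13977.

[5] Y. Gao, C. Bai and Q. Quan, "Distributed control within a trapezoid virtual tube containing obstacles for robotic swarms subject to speed constraints," arXiv:2212.12640.

[6] R. Liu, P. Mao, X. Le, S. Gu, Y. Chen and Q. Quan, "Virtual-tube-based cooperative transport control for multi-UAV systems in constrained environments," arXiv:2602.05516.

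[7] V. Gazi and K. M. Passino, "Stability analysis of social foraging swarms," *IEEE Trans. Syst., Man, Cybern. B*, vol. 34, no. 1, pp. 539–557, 2004.

[8] H. G. Tanner, A. Jadbabaie and G. J. Pappas, "Stable flocking of mobile agents, Part I: Fixed topology," in *Proc. IEEE Conf. Decision and Control*, 2003.

[9] R. Olfati-Saber, "Flocking for multi-agent dynamic systems: Algorithms and theory," *IEEE Trans. Autom. Control*, vol. 51, no. 3, pp. 401–420, 2006.

[10] D. Panagou, D. M. Stipanović and P. G. Voulgaris, "Distributed coordination control for multi-robot networks using Lyapunov-like barrier functions," *IEEE Trans. Autom. Control*, vol. 61, no. 3, pp. 617–632, 2016.
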